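# Quantum Divergences That Keep the Classical Minimum Increment

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gushchin found the least possible increment of an f-divergence between two ordered dichotomies with given total variation distances. We ask how far his bound extends to finite-dimensional, possibly singular, quantum states and the trace distance. We consider the power divergence associated with an arbitrary extension of the Rényi divergence of order $\alpha$ that is additive under tensor products and monotone under channels. For $0<\alpha<1$ no extension satisfies the bound, even up to a constant factor. For $\alpha=1$ the Umegaki relative entropy satisfies it and no other extension does. For $\alpha>1$ the bound holds for all commuting input pairs if and only if $\alpha\le2$ and the extension is the sandwiched Rényi divergence. Whether this divergence also satisfies the bound for noncommuting inputs when $1<\alpha\le2$ is left open.

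**Keywords:** data processing inequality, f-divergence, quantum relative entropy, sandwiched Rényi divergence, trace distance.

**Mathematics Subject Classification:** 94A17, 62B15, 81P17, 15A45.

## 1. INTRODUCTION AND MAIN RESULTS

By a *quantum dichotomy* we mean an ordered pair $E=(\rho,\sigma)$ of density matrices of the same finite size. Singular matrices are allowed. We write $E_1\succeq E_0$ if one channel (completely positive trace-preserving map) takes $\rho_1$ to $\rho_0$ and $\sigma_1$ to $\sigma_0$, and then call $E_1$ the *input* and $E_0$ the *output*. Tensor products are taken componentwise. The trace distance is
$$v(E)=\tfrac12\|\rho-\sigma\|_1=\operatorname{Tr}(\rho-\sigma)_+ ,$$
and $v_i$ stands for $v(E_i)$. A dichotomy is *classical* if its two matrices commute, in which case it is identified with a pair of probability vectors.

Let $f$ be convex with $f(1)=0$, and let $F(x,y)=yf(x/y)$, extended to the axes by limits. The f-divergence of probability vectors is $I_f(P,Q)=\sum_iF(P_i,Q_i)$. Gushchin [10, Theorem 1.1] proved that classical dichotomies $E_1\succeq E_0$ with $I_f(E_0)<\infty$ satisfy
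$$I_f(E_1)-I_f(E_0)\ge L_f(v_1,v_0), \tag{1.1}$$
where
$$L_f(v_1,v_0)=\inf_{0\le a\le1-v_1}\big[F(1-a-v_0,\,1-a-v_1)+F(a,\,a+v_1-v_0)\big].$$
He also showed that $L_f$ cannot be increased. What may still be enlarged is the class of experiments, and the aim of this paper is to see how much of (1.1) survives for quantum dichotomies.

We take the generators $f_\alpha(x)=(x^\alpha-1)/(\alpha-1)$, $\alpha>0$, with $f_1(x)=x\log x$, and write $L_\alpha$ for $L_{f_\alpha}$. They cover both examples worked out in [10], the Hellinger distance and the Kullback–Leibler divergence. A dichotomy is *admissible* if $\alpha<1$, or if $\alpha\ge1$ and $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$. All dichotomies below are admissible.

An *extension of order* $\alpha$ is a function $\mathbb D$ on admissible dichotomies, with values in $[0,\infty]$, such that

* on classical dichotomies $\mathbb D$ is the Rényi divergence $(\alpha-1)^{-1}\log\sum_iP_i^\alpha Q_i^{1-\alpha}$, or the Kullback–Leibler divergence if $\alpha=1$;
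* $\mathbb D(E\otimes E')=\mathbb D(E)+\mathbb D(E')$;
* $E_1\succeq E_0$ implies $\mathbb D(E_1)\ge\mathbb D(E_0)$.

No continuity and no rule for direct sums is assumed. For $\alpha\ne1$ put
$$\mathbb Q=e^{(\alpha-1)\mathbb D},\qquad \mathbb I=\frac{\mathbb Q-1}{\alpha-1},$$
and for $\alpha=1$ put $\mathbb I=\mathbb D$. Then $\mathbb I$ extends $I_{f_\alpha}$, and the quantum form of (1.1) reads
$$\mathbb I(E_1)-\mathbb I(E_0)\ge L_\alpha(v_1,v_0),\qquad E_1\succeq E_0. \tag{1.2}$$

There are many extensions; Roy [20] describes all of them on faithful states. At order one the best known are the Umegaki and Belavkin–Staszewski relative entropies
$$D(E)=\operatorname{Tr}\rho(\log\rho-\log\sigma),\qquad \widehat D(E)=\operatorname{Tr}\sigma f_1(\sigma^{-1/2}\rho\sigma^{-1/2}).$$
For $\alpha>1$ the *sandwiched* divergence $\widetilde D_\alpha$ [17, 21] corresponds to
$$\widetilde Q_\alpha(E)=\operatorname{Tr}\big(\sigma^{-\theta/2}\rho\,\sigma^{-\theta/2}\big)^\alpha,\qquad \theta=1-1/\alpha .$$
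Inverses are taken on supports, and $\widetilde D_1:=D$.

When $v_0=0$, inequality (1.2) is Vajda's bound, and every extension satisfies it because some measurement preserves $v$. For $v_0>0$ the situation is quite different. Our main result is as follows.

**Theorem 1.1.** *Let $\mathbb D$ be an extension of order $\alpha$.*

(i) *If $0<\alpha<1$, there is no $c>0$ such that $\mathbb I(E_1)-\mathbb I(E_0)\ge c(v_1-v_0)^2$ for all $E_1\succeq E_0$. In particular, (1.2) fails, even with a constant factor in front of $L_\alpha$.*

(ii) *If $\alpha=1$, then (1.2) holds for all classical inputs if and only if $\mathbb D=D$. In that case it holds for all inputs.*

(iii) *If $\alpha>1$, then (1.2) holds for all classical inputs if and only if $\alpha\le2$ and $\mathbb D=\widetilde D_\alpha$.*

In (ii) and (iii) the outputs are arbitrary quantum dichotomies.

**Corollary 1.1.** *If an extension of order $\alpha$ satisfies (1.2) for all $E_1\succeq E_0$, then $1\le\alpha\le2$ and the extension is $\widetilde D_\alpha$.*

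At order one we can also say exactly how large an extension may be if a constant factor is conceded.

**Proposition 1.1.** *Let $0\le c\le1$. If an extension of order one satisfies*
$$\mathbb D(E_1)-\mathbb D(E_0)\ge cL_1(v_1,v_0) \tag{1.3}$$
*for all classical inputs, then $\mathbb D\le cD+(1-c)\widehat D$. The extension $cD+(1-c)\widehat D$ satisfies (1.3) for all inputs.*

The positive half of Theorem 1.1(iii) comes from a stronger fact: starting from classical data, a quantum output retains no more divergence than a classical one at the same distance.

**Proposition 1.2.** *Let $1<\alpha\le2$, let $E_1$ be classical, and let $E_1\succeq E_0$. There is a classical $E_*$ such that $E_1\succeq E_*$, $v(E_*)=v_0$, and $\widetilde Q_\alpha(E_0)\le\widetilde Q_\alpha(E_*)$.*

**Remark 1.1.** Inequality (1.2) for $D$ follows directly from [10] and Frenkel's integral formula [5]; Jenčová [13] used that formula in a related way to study sufficiency. The new part of (ii) is uniqueness. The same reduction gives (1.1) for the divergences of Hirche and Tomamichel [12], which are built from such integrals. Their Rényi versions are not additive for $\alpha\ne1$, so additivity cannot be dropped from (i) and (iii).

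**Remark 1.2.** Earlier characterizations of $D$ combine additivity with asymptotic continuity (Matsumoto [15]), or with continuity and superadditivity (Wilming, Gallego and Eisert [22]). Closest in spirit is that of Gour [9]. He requires monotonicity in the order defined by all testing problems, with a continuity condition, and does not prescribe the classical values. Here those values are prescribed, but only channels and one pair of prior probabilities enter the hypothesis.

Perry, Vrana and Werner [19] obtain the sandwiched divergences from additivity, a direct-sum rule and monotonicity under relative submajorization. Neither of the last two is assumed here. Remainder terms involving recovery maps are given in [6, 7, 14].

**Remark 1.3.** We do not know whether $\widetilde D_\alpha$, $1<\alpha\le2$, satisfies (1.2) for noncommuting inputs. By Corollary 1.1, this is the only case in which the validity of (1.2) for all inputs is undecided.

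**Example 1.1.** Let $E_1=((1,0),(\frac12,\frac12))$, and send its two points to the pure states with vectors $(\cos t,\pm\sin t)$, $0<t<\pi/4$. Then $v_1=\frac12$, $v_0=\sin t\cos t$, and
$$\widehat D(E_0)=\log2=\widehat D(E_1),\qquad \widetilde Q_\alpha(E_0)=\big(\cos^{2/\alpha}t+\sin^{2/\alpha}t\big)^\alpha .$$
Thus $\widehat D$ loses nothing while the trace distance almost vanishes. We shall see that the same example excludes every extension of order $\alpha>2$.

## 2. PROOFS

Monotonicity makes every extension invariant under isometries, so for $\alpha\ge1$ we may take $\sigma$ invertible. Besides (1.1) and standard matrix analysis, we use the following known facts.

(F1) For $\alpha\ge1$, $\widetilde D_\alpha$ is an extension [4]. Suitable measurements of $E^{\otimes n}$ have Rényi divergence $n\widetilde D_\alpha(E)-o(n)$ [11, 16]. Hence every extension of order $\alpha\ge 1$ satisfies $\mathbb D\ge\widetilde D_\alpha$.

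(F2) $\widehat D$ is an extension of order one, and every admissible $E$ is an output of a classical $(P,Q)$ with $D(P,Q)=\widehat D(E)$ [15]. Explicitly, if $\sigma^{-1/2}\rho\sigma^{-1/2}=\sum x_iu_iu_i^*$ is a spectral decomposition, take $Q_i=u_i^*\sigma u_i$, $P_i=x_iQ_i$, and send $i$ to $\sigma^{1/2}u_iu_i^*\sigma^{1/2}/Q_i$.

(F3) If $r>D(E)$, then $\operatorname{Tr}(\rho^{\otimes n}-e^{nr}\sigma^{\otimes n})_+\to0$ [18].

(F4) Frenkel's formula [5] (see also [12, 13]) states that
$$D(E)=\int_0^1\operatorname{Tr}(s\sigma-\rho)_+\frac{ds}s+\int_1^\infty\operatorname{Tr}(\rho-s\sigma)_+\frac{ds}s .$$

(F5) For matrices $A,B\ge0$ and $0<\beta\le1$, the log-majorization of Bebiano, Lemos and da Providência [2] gives
$$\operatorname{Tr}A^{1+\beta}B^\beta\le\operatorname{Tr}A(A^{1/2}BA^{1/2})^\beta .$$

Put $e_i=1-v_i$. For $p,q,\eta\in(0,1)$ let
$$E[p,q]=\big(p\rho\oplus(1-p),\ q\sigma\oplus(1-q)\big),\qquad Z_\eta=\big((1,0),(\eta,1-\eta)\big).$$
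Then $\mathbb D(Z_\eta)=\log(1/\eta)$. If $\eta\rho\le\sigma$, then $Z_\eta\succeq E$: send the two points to $\rho$ and $(\sigma-\eta\rho)/(1-\eta)$.

**Lemma 2.1.** *For $0<e_1\le e_0$,*
$$L_1(v_1,v_0)\ge e_0\big(\log(e_0/e_1)-2\big). \tag{2.1}$$
*For $\alpha>1$ and $0<e_1\le\theta e_0$,*
$$(\alpha-1)L_\alpha(v_1,v_0)=e_0^\alpha e_1^{1-\alpha}-e_0 . \tag{2.2}$$

*Proof.* Let $h=e_0-e_1$. For $\alpha=1$ the two terms in the definition of $L_1$ are at least $h\log(e_0/e_1)$ and $-h$. Since $e_1\log(e_0/e_1)\le e_0$, we get (2.1).

For $\alpha>1$ we minimize
$$(e_0-a)^\alpha(e_1-a)^{1-\alpha}+a^\alpha(a+h)^{1-\alpha}-e_0 .$$
The first term is nondecreasing in $a$ because $(e_1-a)/(e_0-a)\le\theta$. The second is nonnegative and vanishes at $a=0$. □

The next lemma replaces a direct-sum axiom. For faithful states it follows from the results in [20]; we give a direct proof that covers singular states.

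**Lemma 2.2.** *For every extension of order $\alpha>1$,*
$$\mathbb Q(E[p,q])\ge p^\alpha q^{1-\alpha}\,\mathbb Q(E)+(1-p)^\alpha(1-q)^{1-\alpha}.$$
*For every extension of order one, $\mathbb D(E[p,q])\ge p\,\mathbb D(E)+d(p,q)$, where $d(p,q)$ is the Kullback–Leibler divergence of $(p,1-p)$ from $(q,1-q)$.*

*Proof.* Choose $\lambda>1$ with $\rho\le\lambda\sigma$, and put $\eta=\lambda^{-N}$. In $E[p,q]^{\otimes N}\otimes Z_\eta$, observe the point of $Z_\eta$ and the block in which each of the $N$ copies lies. The number $K$ of copies in the first block has binomial laws $P$ and $Q$ under the two hypotheses. Fix $m$ and $S\subseteq\{m,\dots,N\}$, and define a channel as follows.

* At the first point of $Z_\eta$, if $K\in S$, output the label $K$ and $m$ of the copies found in the first block.
* At the first point, if $K\notin S$, output the label $*$ and the state $\rho^{\otimes m}$.
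* At the second point, output the label $*$ and the state $\omega$ given by
$$(1-\eta)\,\omega=\big(1-\eta Q(S)\big)\sigma^{\otimes m}-\eta\big(1-Q(S)\big)\rho^{\otimes m}.$$

The matrix $\omega$ is a state because $\eta\rho^{\otimes m}\le\sigma^{\otimes m}$. The output is exactly $(P',Q')\otimes E^{\otimes m}$, where $P'_k=P_k$ and $Q'_k=\eta Q_k$ for $k\in S$, and $*$ carries the remaining mass. Therefore
$$N\,\mathbb D(E[p,q])+\log(1/\eta)\ge\mathbb D(P',Q')+m\,\mathbb D(E). \tag{2.3}$$

For $\alpha>1$ take $S=\{m\}$. The factors $\eta^{1-\alpha}$ cancel, and (2.3) yields
$$\mathbb Q(E[p,q])^N\ge P_m^\alpha Q_m^{1-\alpha}\,\mathbb Q(E)^m .$$
Sum over $m=0,\dots,N$ by the binomial theorem, take $N$th roots, and let $N\to\infty$.

For $\alpha=1$ take $S=\{k:|k-Np|\le N^{2/3}\}$ and $m=\min S$. Then $P(S)\to1$, and $\log(P_k/Q_k)=Nd(p,q)+o(N)$ uniformly on $S$. The label $*$ contributes at least $-1$, and $\log(1/\eta)=O(N)$. Hence
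$$\mathbb D(P',Q')\ge Nd(p,q)+\log(1/\eta)-o(N).$$
Insert this in (2.3) and divide by $N$. □

**Proof of Proposition 1.1.** We first verify (1.2) for $D$. The set
$$\mathfrak N(E)=\{(\operatorname{Tr}\rho T,\operatorname{Tr}\sigma T):0\le T\le1\}$$
is a compact convex subset of the unit square, contains the origin, and is symmetric about the centre. By [10, Section 2], it is the corresponding set of a pair of probability measures on $[0,1]$. Its support function is $\operatorname{Tr}(x\rho+y\sigma)_+$, so that pair has the same value of $v$. By (F4) and [10, formula (2.1)], its Kullback–Leibler divergence is $D(E)$.

A channel can only shrink $\mathfrak N(E)$, and (1.1) is proved in [10] on arbitrary sample spaces under just this inclusion. Thus $D$ satisfies (1.2). As $\widehat D$ is monotone, $cD+(1-c)\widehat D$ satisfies (1.3).

Now let $\mathbb D$ satisfy (1.3) for classical inputs. Fix $E$, put $b=\widehat D(E)$, and take $(P,Q)$ from (F2). Split each point $i$ of $(P^n,Q^n)$ into two points with masses
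$$(P_i^n,\,Q_i')\quad\text{and}\quad(0,\,Q_i^n-Q_i'),\qquad Q_i'=\min\big(Q_i^n,\ e^{-nb}P_i^n\big).$$
The resulting classical dichotomy $C_n$ satisfies $C_n\succeq E^{\otimes n}$. By the law of large numbers,
$$D(C_n)=\sum_iP_i^n\max\big(\log(P_i^n/Q_i^n),\,nb\big)=nb+o(n).$$

Fix $r>D(E)$, put $p=e^{-nr}$, and apply (1.3) to $C_n[p,q]\succeq E^{\otimes n}[p,q]$. By Lemma 2.2 and the classical chain rule, the left-hand side is at most $p\,(D(C_n)-n\mathbb D(E))$. On the right-hand side, $e_1\le e^{-nb}+1-q$, while
$$e_0\to p(1-\mu_n)\quad\text{as }q\to1,\qquad \mu_n=\operatorname{Tr}(\rho^{\otimes n}-e^{nr}\sigma^{\otimes n})_+ .$$
Use (2.1), let $q\to1$, and divide by $p$:
$$nb+o(n)-n\mathbb D(E)\ge c(1-\mu_n)\big(n(b-r)+\log(1-\mu_n)-2\big).$$
By (F3), $b-\mathbb D(E)\ge c(b-r)$. It remains to let $r\downarrow D(E)$. □

**Proof of Proposition 1.2.** Let $E_1=(P,Q)$ with all $Q_i>0$, and put $x_i=P_i/Q_i$ and $\beta=\alpha-1\in(0,1]$. Let the channel send the point $i$ to the state $\tau_i$. For a function $u$ on the sample space write
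$$\langle u\rangle=\sum Q_iu_i,\qquad\Gamma u=\sum Q_iu_i\tau_i .$$
Then $E_0=(\rho,\sigma)=(\Gamma x,\Gamma1)$, and we may assume $\sigma$ invertible.

To construct $E_*$ we merge the middle values of $x$, as in the proof of [10, Theorem 1.1]. Since $\langle(x-1)_+\rangle=\langle(1-x)_+\rangle=v_1\ge v_0$, there are $0\le s\le1\le t$ and weights $0\le w\le1$ such that $w=1$ where $x\notin[s,t]$, $w=0$ where $s<x<t$, and
$$\langle w(x-1)_+\rangle=\langle w(1-x)_+\rangle=v_0 . \tag{2.4}$$
Let $E_*$ arise by keeping $i$ with probability $w_i$ and replacing it by a blank otherwise. The blank is equally likely under both hypotheses. So $v(E_*)=v_0$, and we have to prove
$$\widetilde Q_\alpha(E_0)-1\le\langle w(x^\alpha-1)\rangle . \tag{2.5}$$

Define $Vu=\sigma^{-\theta/2}(\Gamma u)\sigma^{-\theta/2}$ and, for $u\ge0$,
$$H(u)=\sigma^{-\theta/2}(Vu)^\beta\sigma^{-\theta/2}.$$
The map $H$ is homogeneous of degree $\beta$, and $H(1)=1$. It preserves order by the Löwner–Heinz inequality, since $\beta\le1$. We also have
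$$\operatorname{Tr}(\Gamma u)H(u)=\operatorname{Tr}(Vu)^\alpha\le\langle u^\alpha\rangle,\qquad \operatorname{Tr}\sigma H(u)\ge\langle u^\beta\rangle. \tag{2.6}$$
The first inequality is monotonicity of $\widetilde D_\alpha$. For the second, let $\xi=\sigma^{1/\alpha}$ and $Ru=\sigma^{-1/2}(\Gamma u)\sigma^{-1/2}$. The map $R$ is positive and unital, so (F5) and the operator Jensen inequality give
$$\operatorname{Tr}\sigma H(u)=\operatorname{Tr}\xi\big(\xi^{1/2}(Ru)\xi^{1/2}\big)^\beta\ge\operatorname{Tr}\sigma(Ru)^\beta\ge\operatorname{Tr}\sigma R(u^\beta)=\langle u^\beta\rangle .$$

We claim that, if all $x_i>0$, then
$$\operatorname{Tr}(\rho-\sigma)H(x)\le\langle w(x-1)x^\beta\rangle . \tag{2.7}$$
Write
$$H(x)=H(x\wedge s)+\big[H(x\wedge t)-H(x\wedge s)\big]+\big[H(x)-H(x\wedge t)\big]$$
and estimate the three parts in turn.

*The lower part.* Let $y=x\wedge s$. Since $\rho-\sigma=\Gamma(x-y)+\Gamma y-\sigma$ and $H(y)\le s^\beta$, (2.6) gives
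$$\operatorname{Tr}(\rho-\sigma)H(y)\le s^\beta\langle x-y\rangle+\langle y^\alpha\rangle-\langle y^\beta\rangle=\langle(x-1)(x\wedge s)^\beta\rangle .$$

*The middle part.* As $x\wedge s\ge(s/t)(x\wedge t)$,
$$0\le H(x\wedge t)-H(x\wedge s)\le\big(1-(s/t)^\beta\big)H(x\wedge t)\le t^\beta-s^\beta . \tag{2.8}$$
This part therefore contributes at most $(t^\beta-s^\beta)v_0$.

*The upper part.* The function $\gamma\mapsto H(x\wedge\gamma)$ is continuous and piecewise smooth for $\gamma>0$, because $V(x\wedge\gamma)$ is positive definite. Take $\gamma>1$ different from all $x_i$. Put $y=x\wedge\gamma$ and $\chi=\mathbf 1_{\{x>\gamma\}}$, and let $W$ be the derivative of this function at $\gamma$. Inequality (2.8) holds for any two levels, so $0\le W\le\beta\gamma^{\beta-1}$.

The derivative of $\operatorname{Tr}(Vy)^\alpha$ in $\gamma$ is $\alpha\operatorname{Tr}(\Gamma\chi)H(y)$. Comparing with the product rule for $\operatorname{Tr}(\Gamma y)H(y)$, we obtain
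$$\operatorname{Tr}(\Gamma y)W=\beta\operatorname{Tr}(\Gamma\chi)H(y)\le\beta\gamma^\beta\langle\chi\rangle .$$
Since $x-1\le(x-y)+(1-1/\gamma)y$, it follows that
$$\operatorname{Tr}(\rho-\sigma)W\le\beta\gamma^{\beta-1}\big(\langle x-y\rangle+(\gamma-1)\langle\chi\rangle\big)=\beta\gamma^{\beta-1}\langle(x-1)\chi\rangle .$$
Integration over $\gamma>t$ bounds the upper part by $\langle(x-1)(x^\beta-(x\wedge t)^\beta)\rangle$.

Let $\bar x=(x\vee s)\wedge t$. Adding the three estimates and using $\langle x-1\rangle=0$, we get
$$\operatorname{Tr}(\rho-\sigma)H(x)\le\langle(x-1)(x^\beta-\bar x^\beta)\rangle+(t^\beta-s^\beta)v_0 .$$
The factor $w$ can be inserted in the first term, because $x=\bar x$ wherever $w<1$. By (2.4), the second term equals $\langle w(x-1)\bar x^\beta\rangle$. This proves (2.7).

For general $x$, apply (2.7) to the positive likelihood ratio $x^{(r)}=1+r(x-1)$, $0<r<1$. Its output is $(\sigma+r(\rho-\sigma),\sigma)$, and the same weights $w$ serve for it. After division by $r$, (2.7) says that
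$$\frac d{dr}\operatorname{Tr}\big(Vx^{(r)}\big)^\alpha\le\frac d{dr}\big\langle w\,(x^{(r)})^\alpha\big\rangle .$$
Integration over $(0,1)$ gives (2.5). □

For the uniqueness statement above order one it is convenient to drop normalization. For nonzero matrices $A,B\ge0$ with $\operatorname{supp}A\subseteq\operatorname{supp}B$, set
$$\mathbb Q(A,B)=(\operatorname{Tr}A)^\alpha(\operatorname{Tr}B)^{1-\alpha}\,\mathbb Q\big(A/\operatorname{Tr}A,\ B/\operatorname{Tr}B\big).$$
This quantity is finite, multiplicative under tensor products, and equal to $\operatorname{Tr}A^\alpha B^{1-\alpha}$ for commuting matrices.

**Lemma 2.3.** *Let $\alpha>1$. If a contraction $K$ satisfies $KA'K^*=A$ and $KB'K^*\le B$, then $\mathbb Q(A,B)\le\mathbb Q(A',B')$.*

*Proof.* By scaling, we may assume that $A'$ and $B'$ are states. Take $0<r<1$ and a small $\eta>0$. On $(A',B')\otimes Z_\eta$ apply $X\mapsto rKXK^*$ at the first point of $Z_\eta$, and
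$$X\mapsto\frac{r\eta}{1-\eta}(\operatorname{Tr}X)(B-KB'K^*)$$
at the second. Send the missing trace to an additional one-dimensional block. This is a channel, and the first blocks of its output are $rA$ and $r\eta B$, both of trace less than one. By Lemma 2.2,
$$\eta^{1-\alpha}\mathbb Q(A',B')\ge\mathbb Q(rA,r\eta B)=r\eta^{1-\alpha}\mathbb Q(A,B).$$
Let $r\to1$. □

**Lemma 2.4.** *Let $\alpha>1$, and suppose that (1.2) holds for classical inputs. Let $A\le\lambda B$, $\operatorname{Tr}A<\operatorname{Tr}B$, and $\mu=\operatorname{Tr}(A-B)_+$. If $\lambda^{-1}\operatorname{Tr}A<\theta(\operatorname{Tr}A-\mu)$, then*
$$\mathbb Q(A,B)\le\alpha\lambda^{\alpha-1}\mu+\operatorname{Tr}A .$$

*Proof.* Scale $A$ and $B$ together so that $B=\sigma$ and $A=p\rho$, where $E=(\rho,\sigma)$ is a dichotomy and $p<1$. The last hypothesis implies $\lambda>1$. With $\eta=p/\lambda$ we have $Z_\eta[p,q]\succeq E[p,q]$. By Lemma 2.2, the increment of $\mathbb Q$ for this pair is at most
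$$q^{1-\alpha}\big(p\lambda^{\alpha-1}-\mathbb Q(A,B)\big).$$
As $q\to1$, we have $e_1\to p/\lambda$ and $e_0\to p-\mu$, so (2.2) applies. Hence
$$p\lambda^{\alpha-1}-\mathbb Q(A,B)\ge(p-\mu)^\alpha(p/\lambda)^{1-\alpha}-p\ge\lambda^{\alpha-1}(p-\alpha\mu)-p . \qquad\square$$

**Proof of Theorem 1.1.** (i) Suppose that the quadratic bound holds with some $c>0$. Since $\mathbb I$ is an increasing $1$-Lipschitz function of $\mathbb D$, the same bound holds for increments of $\mathbb D$ whenever $\mathbb D$ is finite. We construct a long chain whose steps all have the same positive cost.

Let $S_x$ be a pair of pure states whose vectors have inner product $1-x$, $0\le x\le1$. Inner products multiply under tensor products, so $S_x\succeq S_{x'}$ for $x'\le x$. The assumed bound, applied to $S_1\succeq S_{1/2}$, shows that $b=\mathbb D(S_{1/2})$ is finite. Fix $J\ge1$ and put $x=32^{-J}$. Since $(1-x)^{1/(2x)}\ge\frac12$, additivity gives
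$$\mathbb D(S_x)\le2bx . \tag{2.9}$$

For $y\le1/32$ we have $S_y\succeq S_{32y}[\frac1{32},\frac1{32}]$; this is state separation in the sense of [3]. Indeed, if $\psi,\varphi$ are the vectors of $S_{32y}$, then
$$\sqrt{1/32}\,\psi\oplus\sqrt{31/32}\quad\text{and}\quad\sqrt{1/32}\,\varphi\oplus\sqrt{31/32}$$
have inner product $1-y$, and one then erases the off-diagonal blocks. Iterating and merging the one-dimensional blocks, we obtain
$$G_0\succeq G_1\succeq\dots\succeq G_J,\qquad G_0=S_x,\quad G_j=S_{32^jx}[32^{-j},32^{-j}].$$

Fix $j<J$, and put $m=32^j$ and $y=mx$. Let $K$ and $K'$ be binomial variables with $m$ trials and means $1$ and $1/32$. Conditioning on the pattern of blocks gives
$$v(G_j^{\otimes m})=\mathsf E\sqrt{1-(1-y)^{2K}}\ge\sqrt y\ \mathsf P(K\ge1)\ge\tfrac12\sqrt y,$$
$$v(G_{j+1}^{\otimes m})=\mathsf E\sqrt{1-(1-32y)^{2K'}}\le8\sqrt y\ \mathsf EK'=\tfrac14\sqrt y .$$
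Thus $m(\mathbb D(G_j)-\mathbb D(G_{j+1}))\ge cy/16$, so each step costs at least $cx/16$. Summing over $j$ and using (2.9), we get $cJ\le32b$ for every $J$, a contradiction.

Finally, $L_\alpha(v_1,v_0)\ge L_\alpha(v_1-v_0,0)$ by [10, Proposition 1.1], and $L_\alpha(v,0)\ge2\alpha v^2$ by Pinsker's inequality for power divergences [8]. Hence no positive multiple of $L_\alpha$ is a lower bound.

(ii) Combine Proposition 1.1 for $c=1$ with (F1).

(iii) If $\alpha\le2$ and $\mathbb D=\widetilde D_\alpha$, apply (1.1) to the pair $E_1\succeq E_*$ of Proposition 1.2. This proves sufficiency.

Conversely, let (1.2) hold for classical inputs. Suppose first that $\alpha>2$, and let $t\to0$ in Example 1.1. By (F1),
$$\mathbb Q(E_1)-\mathbb Q(E_0)\le2^{\alpha-1}-1-\alpha t^{2/\alpha}(1+o(1)).$$
Since $\theta>\frac12$, formula (2.2) gives $(\alpha-1)L_\alpha(v_1,v_0)=2^{\alpha-1}-1-O(t)$. This contradicts (1.2), so $\alpha\le2$.

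It remains to prove $\mathbb Q\le\widetilde Q_\alpha$. For $z\ge2$ let
$$\psi_z=(1,\ z^{-\theta/2}),\qquad A_z=\psi_z\psi_z^*,\qquad B_z=\operatorname{diag}(1,\,1/z).$$
From $A_z\le2\operatorname{diag}(1,z^{-\theta})$ we get
$$A_z\le z^{1/\alpha}\cdot2B_z,\qquad\operatorname{Tr}(A_z-2B_z)_+\le2z^{-\theta}.$$
For large $z$, Lemma 2.4 applies with $\lambda=z^{1/\alpha}$. As $\lambda^{\alpha-1}=z^\theta$, it gives $\mathbb Q(A_z,2B_z)\le2\alpha+2$. Consequently there is a constant $C\ge1$ with $\mathbb Q(A_z,B_z)\le C$ for all $z=2^{2^j}$, $j\ge0$.

By binary expansion, the tensor product of these pairs over $0\le j<J$ is $(\Psi\Psi^*,T)$, where
$$\Psi=\sum_{0\le k<2^J}2^{-\theta k/2}|k\rangle,\qquad T=\sum_{0\le k<2^J}2^{-k}|k\rangle\langle k| .$$
Hence $\mathbb Q(\Psi\Psi^*,T)\le C^J$. This pair will supply all the noncommutativity of a given dichotomy, much as a ladder state supplies coherence in [1].

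Let $E=(\rho,\sigma)$ with $\sigma$ invertible. Let $\Pi_k$ be the spectral projection of $\sigma$ for $[2^{-k},2^{1-k})$, and choose $J$ so that $\Pi_k=0$ for $k\ge2^J$. Put
$$\bar\sigma=\sum_k2^{-k}\Pi_k,\qquad M=\bar\sigma^{-\theta/2}\rho\,\bar\sigma^{-\theta/2},\qquad K=\sum_k\Pi_k\otimes\langle k| .$$
Then $\sigma/2\le\bar\sigma\le\sigma$, and
$$KK^*=1,\qquad K(M\otimes\Psi\Psi^*)K^*=\rho,\qquad K(1\otimes T)K^*=\bar\sigma .$$
Lemma 2.3 and multiplicativity now give
$$\mathbb Q(E)\le C^J\operatorname{Tr}M^\alpha=C^J\operatorname{Tr}\big(\rho^{1/2}\bar\sigma^{-\theta}\rho^{1/2}\big)^\alpha\le2^{\alpha-1}C^J\,\widetilde Q_\alpha(E).$$

For $E^{\otimes n}$ one can take $2^J=O(n)$, so that $C^J$ grows only polynomially in $n$. Taking $n$th roots yields $\mathbb Q(E)\le\widetilde Q_\alpha(E)$. The opposite inequality is (F1). □
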